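\documentclass{amsart}
\usepackage{amsmath,amssymb,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\con}{\A^{\mathrm{con}}}
\newcommand{\sep}{\A^{\mathrm{sep}}}

\begin{document}

\title[Separable sets and the CLT over convex sets]{Separable sets decide the Central Limit Theorem over convex sets when the coordinates are independent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which convex sets cause the high dimensional Central Limit Theorem (CLT) to fail when the coordinates are independent. Consider an arbitrary product probability measure on $\R^d$ and a product of log-concave densities. We prove that their distance over all Borel convex sets is attained, up to an absolute constant factor, on the separable sets $\{\sum_j f_j(x_j)\le t\}$ with convex $f_j$. We also express this distance, up to absolute constant factors, through the one dimensional marginals. For independent coordinates, this gives a necessary and sufficient condition for the CLT over convex sets, and it yields critical dimensions $d$ larger than the sample size $n$. If the coordinates are iid with a fixed standardized lattice law having six moments, the CLT holds exactly when $d=o(n)$ if the third moment is nonzero, and exactly when $d=o(n^2)$ otherwise. Uniformly over independent standardized coordinates with zero third moments and bounded $p$-th moments, $p\ge4$, it holds exactly when $d=o(\min\{n^2,\,n^{p/2-1}(\log n)^{p/2}\})$. In both cases we find the exact order of the error.
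\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The Central Limit Theorem (CLT) allows one to replace the law of a normalized sum by a Gaussian law. When the dimension $d$ grows with the sample size $n$, the validity of this replacement depends on the sets on which the two laws are compared. For the class of all convex sets, the worst case over distributions with given moment bounds is now well understood. Much less is known about a given distribution, because the class is very large and it is not clear which of its members matter. Recently, Choudhury and Das \cite{CD} disproved the CLT for certain vectors with iid lattice coordinates by testing them on polyhedra with about $e^{\sqrt d/2}$ faces, which go back to Nazarov \cite{Naz} and Bentkus \cite{Ben}. In their example the distribution is as simple as possible, while the test sets are very complicated. This suggests the following question.
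\begin{center}
``\textit{When the coordinates are independent, are complicated convex sets ever needed, or can the error be read off from the marginals?}''
\end{center}

For probability measures $\mu,\nu$ on $\R^d$ and a class $\A$ of Borel sets, put
\[
\rho_{\A}(\mu,\nu)=\sup_{A\in\A}|\mu(A)-\nu(A)|.
\]
Let $X_1,\dots,X_n$ be iid with mean $0$ and covariance $I_d$, and let $T_n=n^{-1/2}\sum_iX_i$. We write $\rho_{n,\A}$ for this distance between the law of $T_n$ and $N(0,I_d)$. The CLT over $\A$ is the statement $\rho_{n,\A}\to0$. We compare two classes:
\begin{enumerate}[label=(\roman*)]
\item $\con$, consisting of the Borel convex subsets of $\R^d$;
\item $\sep$, consisting of the \emph{separable} convex sets $\{x:\sum_{j=1}^df_j(x_j)\le t\}$, where $t\in\R$ and each $f_j:\R\to[0,\infty]$ is convex.
\end{enumerate}
The second class contains the rectangles and the Euclidean balls. We write $a\preceq b$ if $a\le Cb$, and $a\asymp b$ if $a\preceq b\preceq a$. The constant $C$ is absolute unless stated otherwise. We write $\mu(g)$ for $\int g\,d\mu$, and we put $\ell=\sqrt{\log(2d)}$.

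With bounded moments of the coordinates, the CLT over $\con$ was obtained for $d=o(n^{2/7})$ by Bentkus \cite{Ben}, and for $d=o(n^{2/5})$, up to logarithms, by Fang and Koike \cite{FK}. Ling \cite{Ling} and Zhilova \cite{Zh} have since removed the factor $d^{1/4}$ from the inequality of Bentkus. Zhilova also proved that the worst error under bounded fourth moments has order $\min\{1,d/\sqrt n\}$, which refutes the conjecture that closes \cite{CD}. The result closest to ours is \cite[Theorem 1.5]{Zh}: for independent coordinates,
\begin{equation}\label{eq:zh}
\rho_{n,\con}\preceq\big(d\max\nolimits_j\E X_{1j}^4/n\big)^{1/2},
\end{equation}
and this order is attained by a particular skewed law. These bounds give no information once $d\ge n$. For total variation, the behaviour of product measures is governed by Kakutani's theorem \cite{Kak}, and formulas valid up to constant factors were found recently in \cite{AKVZ,Sm}. However, the total variation distance between a lattice law and a Gaussian law is always $1$. To our knowledge, the critical dimension over $\con$ was unknown even for Rademacher coordinates.

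In this paper we answer the question above. Let
\[
\F=\big\{\min(f,1):\ f:\R\to[0,\infty]\text{ is convex}\big\}.
\]
Note that $\F$ contains the indicator of the complement of any interval. For product probability measures $\mu=\bigotimes_{j}\mu_j$ and $\nu=\bigotimes_{j}\nu_j$ on $\R^d$, put $\sigma_j=\mu_j-\nu_j$ and
\begin{equation}\label{eq:Lambda}
\Lambda=\Lambda(\mu,\nu)=\sup_{g_1,\dots,g_d\in\F}\ \frac{\sum_{j}|\sigma_j(g_j)|}{1+\sum_{j}\nu_j(g_j^2)}.
\end{equation}
Our main result is that, for arbitrary $\mu_j$ and for $\nu_j$ with log-concave densities,
\begin{equation}\label{eq:main}
\rho_{\con}(\mu,\nu)\asymp\rho_{\sep}(\mu,\nu)\asymp\min\{1,\Lambda\}.
\end{equation}
No moment, smoothness or convolution structure is required of $\mu$, and no logarithm is lost. For example, if $X_1$ has iid coordinates and $Z\sim N(0,1)$, then \eqref{eq:main} reads
\[
\rho_{n,\con}\asymp\min\Big\{1,\ \sup_{g\in\F}\frac{|\E g(T_{n1})-\E g(Z)|}{d^{-1}+\E g(Z)^2}\Big\}.
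\]
From this one dimensional problem we obtain sharp rates. For Rademacher coordinates,
\[
\rho_{n,\con}\asymp\min\Big\{1,\ \sqrt{\frac{\log(2d)}{n}}+\frac{\sqrt d}{n}\Big\},
\]
so that the CLT over all convex sets holds if and only if $d=o(n^2)$. For independent coordinates with bounded fourth moments, the condition $d=o(n)$ in \eqref{eq:zh} improves to $d=o(n\log^2n)$ when the third moments vanish, and this is optimal.

Sections \ref{sec:sep} and \ref{sec:con} prove the lower and upper bounds in \eqref{eq:main}. Section \ref{sec:sums} estimates $\Lambda$ for sums, and Section \ref{sec:crit} determines the critical dimensions. In Section \ref{sec:dis} we return to the example of \cite{CD}.

\section{Separable sets}\label{sec:sep}

In this section we show that separable sets detect all of $\Lambda$. For total variation, the best test is a level set of the likelihood ratio, which is a product of functions of single coordinates. We imitate it with the product of the log-concave functions $1-g_j$. Log-concavity of $\nu$ is not needed here.

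\begin{theorem}\label{thm:sep}
For any two product probability measures on $\R^d$,
\[
\rho_{\sep}(\mu,\nu)\succeq\min\{1,\Lambda(\mu,\nu)\}.
\]
\end{theorem}

Proof: Put $r=\rho_{\sep}(\mu,\nu)$. The sublevel sets of $g\in\F$ are intervals, so $|\sigma_j(g)|\le r\le 1$. Deleting a coordinate therefore lowers $\Lambda$ by at most $1$, and it does not increase $r$. Hence it suffices to prove $\Lambda\preceq r$ when $0<\Lambda\le2$.

Choose $g_j\in\F$ with $\sum_j|\sigma_j(g_j)|\ge\Lambda(1+V)/2$, where $V=\sum_j\nu_j(g_j^2)$. At most $4V$ indices have $\nu_j(g_j^2)>1/4$, and they contribute at most $4Vr$ to the sum. Separate the other indices by the sign of $\sigma_j(g_j)$, and pack each part greedily into groups on which the sum of $\nu_j(g_j^2)$ is at most $1$. This produces at most $2+4V/3\le2(1+V)$ groups. So there is a set $J$, possibly empty, on which the $\sigma_j(g_j)$ have a common sign and
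\begin{equation}\label{eq:J}
\sum_{j\in J}\nu_j(g_j^2)\le1,\qquad c_j:=1-\nu_j(g_j)\ge\tfrac12,\qquad s:=\sum_{j\in J}|\sigma_j(g_j)|\ge\frac\Lambda4-2r .
\end{equation}
Also $s\le2\Lambda\le4$ by \eqref{eq:Lambda}. Let $P(x)=\prod_{j\in J}(1-g_j(x_j))/c_j$. Then $\nu(P)=1$, while $\mu(P)=\prod_{j\in J}(1-\sigma_j(g_j)/c_j)$ is either at least $1+s$ or at most $e^{-s}$. Thus
\begin{equation}\label{eq:P}
|\mu(P)-\nu(P)|\ge1-e^{-s}\ge s/5 .
\end{equation}
We must show that this difference survives a truncation of $P$.

First we claim that, for $\Psi_j\in C^2[0,1]$ with $|\Psi_j'|,|\Psi_j''|\le B$,
\begin{equation}\label{eq:compose}
\sum_{j\in J}|\sigma_j(\Psi_j\circ g_j)|\le3B\Lambda .
\end{equation}
For $0\le t<1$, the function $g_{j,t}=(g_j-t)_+/(1-t)$ belongs to $\F$ and is at most $g_j$. Hence $\sum_{J}|\sigma_j(g_{j,t})|\le2\Lambda$. The claim follows from Taylor's formula
\[
\Psi_j\circ g_j=\Psi_j(0)+\Psi_j'(0)g_j+\int_0^1(1-t)\Psi_j''(t)\,g_{j,t}\,dt .
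\]

Under either $\mu_j$ or $\nu_j$, the second moment of $(1-g_j)/c_j$ is at most
\[
1+4\nu_j(g_j^2)+4|\sigma_j((1-g_j)^2)|.
\]
Let $P_j$ be the product $P$ with its $j$-th factor removed, evaluated at independent coordinates with laws $\mu_i$ for $i<j$ and $\nu_i$ for $i>j$. By \eqref{eq:J} and \eqref{eq:compose}, $\E P_j^2\le e^{4+24\Lambda}\preceq1$.

For $L>0$ write $y=\psi(y)+\phi(y)$, where $\psi(y)=L(1-e^{-y/L})$. The functions $-\log(1-g_j)$ are convex and nonnegative, so $\{P\ge t\}\in\sep$ for $t>0$. Integrating over these level sets gives
\[
|(\mu-\nu)(\psi\circ P)|\le Lr.
\]
For the other part, we replace the coordinates one at a time and obtain
\[
(\mu-\nu)(\phi\circ P)=\sum_{j\in J}\sigma_j(\Psi_j\circ g_j),\qquad \Psi_j(y)=\E\,\phi\big(P_j(1-y)/c_j\big).
\]
On $[0,\infty)$ we have $0\le\phi'(y)\le y/L$ and $0\le\phi''\le1/L$. Hence $|\Psi_j'|,|\Psi_j''|\le4\E P_j^2/L$ on $[0,1]$. Combining \eqref{eq:J}, \eqref{eq:P} and \eqref{eq:compose}, we get
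\[
\Lambda/4-2r\le5Lr+C\Lambda/L
\]
with $C$ absolute. The choice $L=8C$ gives $\Lambda\preceq r$.\hfill$\square$

\section{Convex sets}\label{sec:con}

In this section we show that, against a log-concave product measure, no convex set does better than a constant multiple of $\Lambda$.

\begin{theorem}\label{thm:con}
Let $\mu$ be a product probability measure on $\R^d$, and let $\nu$ be a product of probability measures with log-concave densities on $\R$. Then
\[
\rho_{\con}(\mu,\nu)\preceq\Lambda(\mu,\nu).
\]
Consequently \eqref{eq:main} holds.
\end{theorem}

We use the Pr\'ekopa--Leindler inequality \cite{Pre} in the following form. Let $\nu$ have a log-concave density on $\R^k$, and let $u,v,w\ge0$ be Borel functions with $w((s+t)/2)^2\ge u(s)v(t)$ for all $s,t$. Then $\nu(w)^2\ge\nu(u)\nu(v)$. We also use Pr\'ekopa's theorem \cite{Pre} that, for a compact convex $B\subset\R\times\R^k$ with sections $B_t$, the function $t\mapsto\nu(B_t)$ is log-concave. By compactness it is upper semicontinuous.

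The proof is an induction on the dimension through sections, as in the usual proof of that inequality and in Maurey's tensorization argument \cite{Mau}. In the manner of Bellman functions, the error made in one coordinate is charged to the expected decrease of a bounded potential. Lemma \ref{lem:one} shows that the square root of the measure of the section can serve as the potential, unless the set is very thin in the current coordinate. Lemma \ref{lem:N} supplies a second potential for thin sets.

We begin on the line. Let $\nu$ have a log-concave density $\pi$ and distribution function $F$, and put $\tau=\min(F,1-F)$. For $s<t$ and $y>0$ we have $\pi(s)\pi(t+y)\le\pi(t)\pi(s+y)$. Integration in $y$ shows that the hazard rate $\pi/(1-F)$ is nondecreasing. Together with the reflected statement, this gives $\pi(t)\ge\tau(t)\pi(s)$ for all $s,t$. Hence
\begin{equation}\label{eq:mid}
\pi\Big(\frac{s+t}2\Big)\ge\sqrt{\tau(t)}\ \pi(s)\qquad(s,t\in\R).
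\end{equation}
For $G:\R\to[0,1]$ define
\[
m_G=\nu(G),\qquad \beta_G=\sup_t\tau(t)G(t),\qquad\theta_G=1-\frac{\nu(\sqrt G)}{\sqrt{m_G}}\in[0,1],
\]
with $\theta_G=1$ if $m_G=0$.

\begin{lemma}\label{lem:one}
There is an absolute constant $K\ge1$ with the following property. Let $\nu$ be as above, let $\mu$ be a probability measure on $\R$, and put $\sigma=\mu-\nu$. Suppose that $\eps,\kappa\ge0$ and
\begin{equation}\label{eq:hyp}
|\sigma(g)|\le\eps\,\nu(g^2)+\kappa\qquad\text{for all }g\in\F .
\end{equation}
Then, for every upper semicontinuous log-concave $G:\R\to[0,1]$ and $q\in\{1/2,1\}$,
\[
|\sigma(G^q)|\le K\eps\,\theta_G\,(m_G+\beta_G)^q+K\kappa .
\]
\end{lemma}

Proof: After an affine change of variable, $\nu$ has median $0$ and $\pi(0)=1/2$. Then $\pi\le1$, and the monotonicity of the hazard rate gives
\begin{equation}\label{eq:tail}
\tau(y)\le\tau(x)e^{-(y-x)}\qquad(0\le x\le y).
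\end{equation}
The reflected bound also holds. In particular $\nu(x^2)\le2$, and each of $(-\infty,-1/4]$ and $[1/4,\infty)$ has measure at least $1/4$.

We may assume that $G$ is positive and $\log G$ is Lipschitz. Indeed, if $G\not\equiv0$, the log-concave functions $G_k(x)=\sup_yG(y)e^{-k|x-y|}$ have these properties and decrease to $G$. We have $m_{G_k}\to m_G$ and $\limsup\theta_{G_k}\le\theta_G$. Since $\tau$ is $1$-Lipschitz, also $\beta_{G_k}\le\beta_G+1/k$. We now drop the subscript $G$ and put $H=G^q$.

\emph{Step 1: a bound for large $\theta$.} By \eqref{eq:hyp}, $|\sigma((t,\infty))|\le\eps\tau(t)+\kappa$. So every Lipschitz function $U$ of total variation at most $2$ satisfies
\begin{equation}\label{eq:BV}
|\sigma(U)|\le\eps\int\tau|U'|+2\kappa .
\end{equation}
The function $H$ is unimodal or monotone, and $|\tau'|=\pi$ almost everywhere. Integrating by parts on each side of the mode gives $\int\tau|H'|\le\nu(H)+2\sup\tau H\le m^q+2\beta^q$. This proves the lemma when $\theta$ exceeds any fixed positive constant. From now on, $\theta$ is smaller than a suitable absolute constant.

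\emph{Step 2: $G$ is nearly constant.} Write $G=G(0)e^{-f}$, so that $f$ is convex and $f(0)=0$. Let $b$ be a subgradient of $f$ at $0$ and put $u(x)=f(x)+2|bx|$. Then $u$ is convex, $u(0)=0$ and $u\ge|f|$.

For a function $v$ put $[v]=\nu(\min(1,v^2))^{1/2}$. This quantity is subadditive. By \eqref{eq:mid}, $\pi(x)\le\sqrt2\,\pi(x/2)$, and so $[v(\cdot/2)]\le2[v]$. We have $2\theta=\nu((\sqrt{G/m}-1)^2)$ and $|e^{-y/2}-1|\ge\min(1,|y|)/3$. Therefore $[f-a]\preceq\sqrt\theta$ for the constant $a=\log(G(0)/m)$. Convexity gives
\[
bx\le f(x)\le2\big(f(x)-f(x/2)\big),
\]
and consequently
\[
\tfrac12\min(1,|b|/4)\le[(bx)_+]\le[f_+]\le6[f-a]\preceq\sqrt\theta .
\]
As $\theta$ is small, $|b|\preceq\sqrt\theta$. Using $u\le f_++2|bx|$ and $\nu(x^2)\le2$, we conclude that
\begin{equation}\label{eq:flat}
[u]^2\preceq\theta,\qquad|b|\le\tfrac12,\qquad G(0)\le2e\,m .
\end{equation}
The last inequality holds because $\nu(u<1)\ge1-[u]^2\ge1/2$.

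\emph{Step 3: decomposition of $H$.} By \eqref{eq:flat} and reflection, it suffices to prove
\begin{equation}\label{eq:right}
\big|\sigma\big((H-H(0))\one_{(0,\infty)}\big)\big|\preceq\eps H(0)[u]^2+\kappa .
\end{equation}
This is trivial if $u$ vanishes on $(0,\infty)$. Otherwise let $r>0$ satisfy $u(r)=1$. The function in \eqref{eq:right} equals $U_1+U_2$, where
\[
U_1(x)=H(\min(x_+,r))-H(0),\qquad U_2(x)=H(\max(x,r))-H(r).
\]

On $[0,r]$ consider $\phi_1=e^{-qf}-1+4u$ and $\phi_2=4u$. Here $|f|\le u\le1$, so $2u\le\phi_i\le6u$. Both functions are convex, since $y\mapsto e^{-qy}+4y$ is convex and increasing on $[-1,1]$. Extend them by $0$ to the left of $0$ and by $\infty$ to the right of $r$. The extensions are convex, which shows that
\[
g_i(x):=\phi_i(\min(x_+,r))/\phi_i(r)
\]
belongs to $\F$. Moreover $g_i\le3\min(1,u)$ and $U_1=H(0)(\phi_1(r)g_1-\phi_2(r)g_2)$. So \eqref{eq:hyp} gives the bound \eqref{eq:right} for $U_1$.

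On $(0,\infty)$ we have $f'\ge b\ge-1/2$. Hence $H'\le H/2$ and $|H'|\le H-H'$. Using \eqref{eq:tail} for the first term and integrating the second by parts, we get
\[
\int_r^\infty\tau|H'|\le\int_r^\infty\tau H-\int_r^\infty\tau H'\le3\tau(r)H(r)\le3eH(0)[u]^2 .
\]
Now \eqref{eq:BV} gives the bound \eqref{eq:right} for $U_2$.\hfill$\square$

\medskip

The term $\beta_G$ cannot be omitted. A set lying in a coordinate hyperplane has $\nu$-measure zero, but it may have positive $\mu$-measure. We therefore need a notion of size that sees such sets. For a product $\nu$ of log-concave densities on $\R^k$ and a compact convex set $B\subset\R^k$, define
\[
N(B)=\inf_A\Big(\frac{\nu\big((A+B)/2\big)}{\nu(A)}\Big)^2 ,
\]
where $A$ runs over the compact convex sets with $\nu(A)>0$. In dimension $0$, this equals $1$ for the one-point space and $0$ for the empty set.

\begin{lemma}\label{lem:N}
We have $\nu(B)\le N(B)\le1$. For $k\ge1$, write $\nu=\nu_1\otimes\nu'$, and put $G(t)=\nu'(B_t)$ and $R(t)=N(B_t)$, the latter computed with $\nu'$. Then $R$ is log-concave and upper semicontinuous. With $m$ and $\beta$ referring to $\nu_1$,
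\begin{equation}\label{eq:N}
m_R\le N(B),\qquad\beta_G\le\beta_R\le4N(B),\qquad\beta_G\,\nu_1(\sqrt R)\le2m_G .
\end{equation}
\end{lemma}

Proof: The Pr\'ekopa--Leindler inequality gives $\nu((A+B)/2)^2\ge\nu(A)\nu(B)\ge\nu(A)^2\nu(B)$. So $N(B)\ge\nu(B)$, and likewise $R\ge G$. Letting $A$ increase to $\R^k$ gives $N(B)\le1$.

For a fixed compact convex $A'\subset\R^{k-1}$, the sets $(A'+B_t)/2$ are the sections of a compact convex set. Thus $R$ is an infimum of upper semicontinuous log-concave functions, and it inherits both properties.

Now fix a compact convex $A\subset\R^k$. Put $a(s)=\nu'(A_s)$ and $w(z)=\nu'(((A+B)/2)_z)$. The section of $(A+B)/2$ at $(s+t)/2$ contains $(A_s+B_t)/2$. Hence
\begin{equation}\label{eq:sections}
w\Big(\frac{s+t}2\Big)\ge a(s)\sqrt{R(t)} .
\end{equation}
The Pr\'ekopa--Leindler inequality on the line gives $\nu_1(w)^2\ge\nu_1(a^2)m_R\ge\nu(A)^2m_R$. By \eqref{eq:mid} and \eqref{eq:sections}, for each $t$,
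\[
\nu_1(w)=\frac12\int w\Big(\frac{s+t}2\Big)\pi\Big(\frac{s+t}2\Big)ds\ge\frac12\sqrt{\tau(t)R(t)}\ \nu(A).
\]
Taking the infimum over $A$ proves the first two assertions of \eqref{eq:N}. For the third, take $A=B$ in \eqref{eq:sections}, so that $w=a=G$, and integrate in $t$ instead of $s$. This gives $m_G\ge\frac12\sqrt{\tau(s)}\,G(s)\,\nu_1(\sqrt R)$ for every $s$, and $\sqrt\tau\ge\tau$.\hfill$\square$

\medskip

Proof of Theorem \ref{thm:con}: Put $\eps=\Lambda$. If $\eps=0$ then $\mu=\nu$, so we may assume $0<\eps\le1/(10K^2)$. Define
\[
\kappa_j=\sup_{g\in\F}\big(|\sigma_j(g)|-\eps\,\nu_j(g^2)\big)\ge0 .
\]
Then \eqref{eq:hyp} holds in coordinate $j$ with $\kappa=\kappa_j$, and \eqref{eq:Lambda} gives $\sum_j\kappa_j\le\eps$.

Keeping $\eps$ and the $\kappa_j$ fixed, we prove by induction on the number of coordinates that every compact convex set $B$ satisfies
\begin{align}
\mu(B)&\le\sqrt{N(B)}+K\sum\nolimits_j\kappa_j,\label{eq:ind1}\\
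|\mu(B)-\nu(B)|&\le10K\eps\Big(1+\sqrt{\nu(B)}+\sqrt{N(B)}\Big)+3K\sum\nolimits_j\kappa_j .\label{eq:ind2}
\end{align}
The sums run over the coordinates present. The right side of \eqref{eq:ind2} is at most $33K\eps$. This bound extends to Borel convex sets by inner regularity, because a compact subset of a convex set has a compact convex hull inside that set. So \eqref{eq:ind2} implies the theorem.

Both inequalities are trivial in dimension $0$. For the induction step, write $\mu=\mu_1\otimes\mu'$ and use the notation of Lemma \ref{lem:N}. Abbreviate $m=m_G=\nu(B)$, $\beta=\beta_G$, $\theta=\theta_G$ and $N=N(B)$. The expected decreases of the two potentials under $\nu_1$ are
\[
D_G=\sqrt m-\nu_1(\sqrt G)=\theta\sqrt m,\qquad D_R=\sqrt N-\nu_1(\sqrt R).
\]
By \eqref{eq:N}, $0\le\theta_R\sqrt N\le D_R$ and $m_R+\beta_R\le5N$. Lemma \ref{lem:one} then gives $|\sigma_1(\sqrt R)|\le3K\eps D_R+K\kappa_1$. Hence
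\begin{equation}\label{eq:Rstep}
\mu_1(\sqrt R)\le\sqrt N-D_R/2+K\kappa_1 .
\end{equation}
Integrating \eqref{eq:ind1} for the sections $B_t$ against $\mu_1$ and using \eqref{eq:Rstep} proves \eqref{eq:ind1} for $B$. For \eqref{eq:ind2} we distinguish two cases.

\emph{Case 1: $m<\eps\beta$.} By \eqref{eq:N}, $\nu_1(\sqrt R)\le2\eps$. Every interval $I$ satisfies $|\sigma_1(I)|\le\eps+\kappa_1\le2\eps$, and the superlevel sets of $R$ are intervals. Hence $\mu_1(\sqrt R)\le4\eps$. Applying \eqref{eq:ind1} to the sections gives $\mu(B)\le(4+K)\eps$. Since also $\nu(B)=m\le\eps$, \eqref{eq:ind2} holds.

\emph{Case 2: $\eps\beta\le m$.} We have
\[
\mu(B)-\nu(B)=\int\big(\mu'(B_t)-\nu'(B_t)\big)\mu_1(dt)+\sigma_1(G).
\]
Apply \eqref{eq:ind2} to the sections. Then use \eqref{eq:Rstep} together with the following two consequences of Lemma \ref{lem:one}:
\begin{align*}
\mu_1(\sqrt G)&\le\sqrt m-D_G+K\eps\theta\sqrt{m+\beta}+K\kappa_1,\\
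|\sigma_1(G)|&\le K\eps\theta(m+\beta)+K\kappa_1 .
\end{align*}
Since $10K\eps\le1$, the terms containing $\kappa_1$ add up to at most $3K\kappa_1$. Thus \eqref{eq:ind2} follows once we show
\begin{equation}\label{eq:pay}
\tfrac1{10}\,\theta(m+\beta)+K\eps\theta\sqrt{m+\beta}\le D_G+D_R/2 .
\end{equation}
As $\eps\beta\le m$, the second term on the left is at most $K\sqrt{2\eps}\,D_G\le D_G/2$. If $\beta\le4\sqrt m$, then $\theta(m+\beta)\le5D_G$, and \eqref{eq:pay} holds. If $\beta>4\sqrt m$, then $m<\beta^2/16$, and \eqref{eq:N} gives
\[
D_R\ge\frac{\sqrt\beta}2-\frac{2m}\beta\ge\frac{3\beta}8 .
\]
Therefore $\theta(m+\beta)\le17\beta/16\le3D_R$, and \eqref{eq:pay} holds again. This completes the induction. Finally, \eqref{eq:main} follows from Theorem \ref{thm:sep} and $\sep\subset\con$.\hfill$\square$

\section{Sums with independent coordinates}\label{sec:sums}

In this section we apply Theorem \ref{thm:con} to $T_n$. From now on, $X_1,\dots,X_n$ are iid, and $X_1$ has independent coordinates with mean $0$ and variance $1$. Its law may depend on $n$ and $d$. Put
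\[
\alpha=(\alpha_1,\dots,\alpha_d),\quad\alpha_j=\E X_{1j}^3,\qquad M_q=\max_j\E|X_{1j}|^q .
\]
Let $Z\sim N(0,1)$, let $\gamma$ be its law, and put $\bar\Phi(x)=\Prob(Z>x)$.

The next theorem separates the effect of skewness from the other sources of error. Since $\alpha_j^2\le M_4$, its case $p=4$ implies \eqref{eq:zh} for iid summands, apart from the explicit constant given in \cite{Zh}. The one dimensional estimates in the proof use the classical truncation, tilting and Fourier methods of Cram\'er and Esseen (cf.\ \cite{Pet}).

\begin{theorem}\label{thm:sums}
Let $X_1$ have independent standardized coordinates, and suppose that $M_p<\infty$ for some $p\ge4$. Then, with a constant depending only on $p$,
\begin{equation}\label{eq:sums}
\rho_{n,\con}\preceq\frac{\|\alpha\|}{\sqrt n}+\sqrt{\frac{M_4\log(2d)}n}+\frac{M_4\sqrt d}n+\frac{M_p\,d}{n^{p/2-1}(\log 2d)^{p/2}} .
\end{equation}
\end{theorem}

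Proof: In this proof constants may depend on $p$. Put $h=\sqrt{M_4/n}\ge n^{-1/2}$ and $L=M_pn^{1-p/2}$. We may assume that the right side of \eqref{eq:sums} is at most $1/100$. Then $h\ell\le1/100$, $h^2\le d^{-1/2}$ and $L\le\ell^p/d$.

Replace each $X_{ij}/\sqrt n$ by $0$ when its absolute value exceeds $\ell/10$. This changes $T_n$ with probability at most $dL(10/\ell)^p$, which is of the order of the last term of \eqref{eq:sums}. Let $\mu=\bigotimes\mu_j$ be the law of the truncated sum, let $\nu_j=\gamma$, and put
\[
\delta_j=|\alpha_j|/\sqrt n+h^2+Ld^{1/10}\preceq d^{-1/4}.
\]
We shall prove that
\begin{equation}\label{eq:goal}
|\sigma_j(g)|\preceq h\ell w+\delta_j\sqrt w\qquad\text{for }g\in\F,\text{ where }w=\gamma(g^2)+1/d .
\end{equation}
Summing over $j$ and using the Cauchy--Schwarz inequality then gives $\Lambda\preceq h\ell+(\sum_j\delta_j^2)^{1/2}$. Since $d^{3/5}\preceq d/\ell^p$, the theorem follows from Theorem \ref{thm:con}.

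Fix $j$ and write $\delta=\delta_j$. Let $\xi=X_{1j}/\sqrt n$ and $\eta=\xi\one\{|\xi|\le\ell/10\}$, and let $S$ be a sum of $n$ independent copies of $\eta$. Define
\[
\Delta(x)=\E(S-x)_+-\E(Z-x)_+,\qquad D(x)=\Prob(S>x)-\bar\Phi(x),
\]
so that $\Delta'=-D$ almost everywhere.

\emph{Step 1: two tail estimates.} We claim that, for $0\le x\le\sqrt2\,\ell$,
\begin{equation}\label{eq:tails}
|\Delta(x)|\preceq\delta e^{-x^2/3},\qquad\sup_{y\ge x}|D(y)|\preceq he^{-x^2/2}+\delta e^{-x^2/3}.
\end{equation}
Put $s=1+x$, $z=s+it$, $\phi(z)=\E e^{z\eta}$ and $\delta_*=\delta e^{x^2/20}$. Our assumptions give $sh\preceq1$ and $\delta_*s^4\preceq1$.

For $k=1,2,3$ we have $n|\E\eta^k-\E\xi^k|\preceq h^2$. Splitting at $|\eta|=1$ gives
\[
n\,\E\eta^4e^{10\eta^2}\le e^{10}h^2+L(2d)^{1/10}\preceq\delta .
\]
Since $s|\eta|\le s^2/40+10\eta^2$ and $s^2/n\preceq1$, Taylor expansion yields
\begin{equation}\label{eq:taylor}
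n\,|\phi(z)-e^{z^2/(2n)}|\preceq\delta_*|z|^4\qquad(t\in\R).
\end{equation}
In particular $\phi(s)\preceq1$, and $\phi(s)^k\preceq e^{s^2/2}$ for $0\le k\le n$.

Let $(\xi',\eta')$ be an independent copy of $(\xi,\eta)$, and let $E=\{|\xi|\le2h,\ |\xi'|\le2h\}$. No truncation occurs on $E$, and
\[
\E[(\xi-\xi')^2;E^c]\le2\E[\xi^2+1/n;|\xi|>2h]\le4\E[\xi^2;|\xi|>2h]\le1/n .
\]
Hence $\E[(\xi-\xi')^2;E]\ge1/n$. Using $1-\cos y\ge y^2/3$ for $|y|\le2$, we find for $|t|\le1/(2h)$ that
\[
\phi(s)^2-|\phi(z)|^2=\E\,e^{s(\eta+\eta')}\big(1-\cos t(\eta-\eta')\big)\succeq t^2/n .
\]
So the nonnegative characteristic function $\psi(t)=|\phi(z)/\phi(s)|^{2\lfloor(n-1)/2\rfloor}$ is at most $e^{-ct^2}$ on this interval, for a constant $c>0$. The function $(1-2h|t|)_+$ has a nonnegative Fourier transform. Therefore, for every $t_0$,
\[
\int\psi(t_0+t)(1-2h|t|)_+\,dt\le\int\psi(t)(1-2h|t|)_+\,dt\preceq1 .
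\]
Thus $\psi$ has integral $O(1)$ over every interval of length $1/(2h)$, and $\int_{|t|>1/(2h)}t^{-2}\psi(t)\,dt\preceq h^2$.

Let $W(t)=e^{-sx}|\phi(z)^n-e^{z^2/2}|$, and note that $s^2/2-sx=(1-x^2)/2$. For small $t$ we use \eqref{eq:taylor} and $|u^n-v^n|\le n|u-v|\max(|u|,|v|)^{n-1}$. For large $t$ we bound the two terms of $W$ separately. After decreasing $c$, we obtain
\begin{equation}\label{eq:W}
\begin{gathered}
W(t)\preceq\delta_*|z|^4e^{-ct^2}e^{-x^2/2}\quad\text{for }|t|\le\frac1{2h},\\
\int_{|t|>1/(2h)}\frac{W(t)}{t^2}\,dt\preceq h^2e^{-x^2/2}.
\end{gathered}
\end{equation}
The inversion formula $y_+=(2\pi)^{-1}\int e^{zy}z^{-2}dt$ gives
\[
\Delta(y)=\frac1{2\pi}\int e^{-zy}\big(\phi(z)^n-e^{z^2/2}\big)z^{-2}\,dt .
\]
By \eqref{eq:W}, $|\Delta(x)|\preceq(\delta_*s^2+h^2)e^{-x^2/2}$. This implies the first bound in \eqref{eq:tails}. Since $|e^{\pm zh}-1|\preceq\min(1,h|z|)$, we also get, for all $y\ge x$,
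\[
h^{-1}|\Delta(y\pm h)-\Delta(y)|\preceq(\delta_*s^3+h)e^{-x^2/2}.
\]
The number $\Prob(S>y)$ lies between the averages of $\Prob(S>\cdot)$ over $[y,y+h]$ and over $[y-h,y]$. The corresponding averages of $\bar\Phi$ differ from $\bar\Phi(y)$ by $O(he^{-x^2/2})$. This proves the second bound in \eqref{eq:tails}. Both bounds also hold for $-S$.

\emph{Step 2: proof of \eqref{eq:goal}.} Let $g=\min(f,1)\in\F$. Its total variation is at most $2$. If $4w>\bar\Phi(2)$, then \eqref{eq:tails} at $x=0$ gives $|\sigma_j(g)|\preceq h+\delta$, which suffices. Otherwise define $b$ by $\bar\Phi(b)=4w$. Then $2\le b\le\sqrt2\,\ell$.

For each $x$, we have $g\ge g(x)$ on one of the two half-lines ending at $x$. Hence $g(x)^2\bar\Phi(|x|)\le w$, and so
\[
f(x)=g(x)\le\big(w/\bar\Phi(|x|)\big)^{1/2}\le1/2\qquad(|x|\le b).
\]
Put $a=b-1/b$. If $|x|\le a$, the points $x\pm1/(1+|x|)$ lie in $[-b,b]$. By convexity, the right derivative of $f$ satisfies
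\begin{equation}\label{eq:der}
|f'(x)|\preceq\sqrt w\,(1+|x|)^{3/2}e^{x^2/4}\qquad(|x|\le a).
\end{equation}
Two integrations by parts give
\begin{align*}
\sigma_j\big((g-g(0))\one_{(0,\infty)}\big)={}&f'(0)\Delta(0)-f'(a)\Delta(a)+\int_{(0,a]}\Delta\,df'\\
&+\sigma_j\big((g-g(a))\one_{(a,\infty)}\big).
\end{align*}
The measure $df'$ is nonnegative. Splitting $(0,a]$ into intervals of length at most $1$ and using \eqref{eq:tails} and \eqref{eq:der}, we see that the first three terms are $O(\delta\sqrt w)$. The last term is bounded in absolute value by
\[
2\sup_{y\ge a}|D(y)|\preceq he^{-b^2/2}+\delta e^{-b^2/3}\preceq hb\bar\Phi(b)+\delta\bar\Phi(b)^{1/2}\preceq h\ell w+\delta\sqrt w .
\]
The negative half-line is treated in the same way, and \eqref{eq:goal} follows.\hfill$\square$

\section{Critical dimensions}\label{sec:crit}

In this section we show that each of the four terms in \eqref{eq:sums} is needed. By Theorem \ref{thm:sep}, we only have to choose test functions on the line. We start with an obstruction shared by all product measures on a lattice.

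\begin{lemma}\label{lem:lattice}
Let $h>0$. If each $\mu_j$ is supported on a translate of $h\mathbb Z$, then
\[
\Lambda(\mu,\gamma^{\otimes d})\succeq\min\{1,\ h\ell+h^2\sqrt d\}.
\]
\end{lemma}

Proof: Replacing $h$ by $h/\lceil h\rceil$, we may assume $h\le1$. Define $x_*$ by $\bar\Phi(x_*)=1/(10d)$, so that $x_*>1$ and $x_*\asymp\ell$. In coordinate $j$, choose a lattice point $x\in(x_*-h,x_*]$ and put $q_j=\bar\Phi(x)$. The half-lines $(x,\infty)$ and $[x+h,\infty)$ have the same $\mu_j$-measure. The Gaussian hazard rate on $[x,\infty)$ is $\succeq\ell$, so their Gaussian measures differ by $\succeq q_j\min(1,h\ell)$. The indicator $g_j$ of one of them therefore satisfies $|\sigma_j(g_j)|\succeq q_j\min(1,h\ell)$ and $\gamma(g_j^2)\le q_j$. Since $\sum_jq_j\ge1/10$, we get $\Lambda\succeq\min(1,h\ell)$.

Next choose a lattice point $x\in[0,1)$, and consider the convex functions
\[
f(y)=d^{-1/2}\big((y-x)_++(y-x-h)_+\big),\qquad\tilde f(y)=2d^{-1/2}(y-x-h/2)_+ .
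\]
They agree outside $(x,x+h)$. Inside that interval both are at most $1$, and their difference is a tent of area $h^2/(4\sqrt d)$. So $\min(f,1)$ and $\min(\tilde f,1)$ have equal integrals under $\mu_j$, while their Gaussian integrals differ by $\succeq h^2/\sqrt d$. One of them, say $g_j$, satisfies $|\sigma_j(g_j)|\succeq h^2/\sqrt d$ and $\gamma(g_j^2)\le2/d$. Hence $\Lambda\succeq h^2\sqrt d$.\hfill$\square$

\medskip

We can now treat every fixed lattice law with six moments. The role of the third moment was identified in \cite[Theorem 1.5]{Zh}, where the lower bound of order $\sqrt{d/n}$ is proved for one skewed law.

\begin{theorem}\label{thm:lattice}
Let the coordinates of $X_1$ be iid with a fixed lattice law having mean $0$, variance $1$ and a finite sixth moment. Then, for all $n$ and $d$, with constants depending only on this law,
\[
\rho_{n,\con}\asymp\min\Big\{1,\ |\E X_{11}^3|\sqrt{\frac dn}+\sqrt{\frac{\log(2d)}n}+\frac{\sqrt d}n\Big\}.
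\]
Thus the CLT over $\con$ is equivalent to $d=o(n)$ if $\E X_{11}^3\ne0$, and to $d=o(n^2)$ if $\E X_{11}^3=0$.
\end{theorem}

Proof: The upper bound is Theorem \ref{thm:sums} with $p=6$, since the last term of \eqref{eq:sums} is then $O((\sqrt d/n)^2)$. Let $\mu$ be the law of $T_n$ and let $\nu=\gamma^{\otimes d}$. Lemma \ref{lem:lattice} gives $\Lambda\succeq\min\{1,\ell/\sqrt n+\sqrt d/n\}$. By Theorem \ref{thm:sep}, it remains to prove
\begin{equation}\label{eq:skew}
|\alpha_1|\sqrt{d/n}\preceq\Lambda+\sqrt d/n .
\end{equation}
Fix a smooth function $\chi\not\equiv0$ supported in $[1/4,1/2]$, with $0\le\chi(x)\le x^2$ and $|\chi''|\le2$. Then $g=\min(x^2/\sqrt d,1)$ and $g+\chi/\sqrt d$ both belong to $\F$, and their Gaussian second moments are at most $12/d$. Hence $\sqrt d\,|\sigma_1(\chi)|\preceq\Lambda$.

Lindeberg's replacement method, with a Taylor expansion to third order, gives
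\[
\sigma_1(\chi)=\frac{\alpha_1}{6n^{3/2}}\sum_{i=1}^n\E\chi'''(W_i)+O(1/n).
\]
Here $\sqrt n\,W_i$ is a sum of $i-1$ copies of $X_{11}$ and $n-i$ standard Gaussian variables, all independent. The same method gives $\E\chi'''(W_i)=\gamma(\chi''')+O(n^{-1/2})$. Finally, $\gamma(\chi''')=\E\chi(Z)(Z^3-3Z)<0$. This proves \eqref{eq:skew}.\hfill$\square$

\medskip

With fewer than six moments, rare large summands can become visible before the lattice does.

\begin{theorem}\label{thm:moments}
Fix $p\ge4$ and $M\ge2$. Consider the laws of $X_1$ with independent standardized coordinates, $\alpha=0$ and $M_p\le M$. Then, for all $n$ and $d$, with constants depending only on $p$ and $M$, the supremum over these laws satisfies
\[
\sup\rho_{n,\con}\asymp\min\Big\{1,\ \sqrt{\frac{\log(2d)}n}+\frac{\sqrt d}n+\frac{d}{n^{p/2-1}(\log 2d)^{p/2}}\Big\}.
\]
Thus the CLT over $\con$ holds uniformly in this family if and only if
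\[
d=o\big(n^{p/2-1}(\log n)^{p/2}\big)\ \text{ when }4\le p<6,\qquad d=o(n^2)\ \text{ when }p\ge6 .
\]
\end{theorem}

Proof: The upper bound is Theorem \ref{thm:sums}. By Theorem \ref{thm:lattice}, Rademacher coordinates account for the first two terms of the lower bound. Put $B=3\ell\sqrt n$, $q=B^{-p}$ and $Q=dnq$, so that the third term equals $3^pQ$. We may assume $Q\ge n^{-1/2}$, since otherwise the third term is bounded by a multiple of the first. This assumption forces $d\ge\sqrt n$.

Take iid symmetric coordinates with $|X_{11}|=B$ with probability $q$, and $|X_{11}|=v$ otherwise, where $(1-q)v^2=1-qB^2$. Then $v\le1$ and $M_p\le2$, so this law belongs to the family. Given the absolute values of the summands, their signs are independent and uniform. Since also $nq\le1$,
\[
\Prob(|T_{n1}|\ge3\ell)\ge\tfrac12\,\Prob\big(\max\nolimits_i|X_{i1}|=B\big)\ge nq/4 .
\]
On the other hand, $d\,\Prob(|Z|\ge3\ell)\le d(2d)^{-9/2}\le\min(1,Q)/20$. Taking $g_j=\one\{|x|\ge3\ell\}$ in \eqref{eq:Lambda} gives $\Lambda\ge Q/10$. Theorem \ref{thm:sep} finishes the proof.\hfill$\square$

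\section{Discussions}\label{sec:dis}

For independent coordinates, the classical Berry--Esseen theorem bounds the error over half spaces by $CM_3/\sqrt n$ in every dimension. Over convex sets, Sections \ref{sec:sums} and \ref{sec:crit} identify three obstructions. Skewness becomes visible at $d\asymp n$. The rare large values allowed by $p$ moments become visible at $d\asymp n^{p/2-1}(\log n)^{p/2}$. A fixed lattice becomes visible at $d\asymp n^2$, and by Lemma \ref{lem:lattice} this happens however many Gaussian moments the law matches.

We can also give the exact error for the vectors used in \cite[Theorem 4.1]{CD}.

\begin{proposition}\label{prop:CD}
Let $c\ge1$. Let $X_1$ have iid coordinates taking each of the values $\pm c$ with probability $1/(2c^2)$, and the value $0$ otherwise. Then, uniformly in $c$, $n$ and $d$,
\[
\rho_{n,\con}\asymp\min\Big\{1,\ c\sqrt{\frac{\log(2d)}n}+\frac{c^2\sqrt d}n\Big\}.
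\]
\end{proposition}

Proof: Here $\alpha=0$, $M_4=c^2$ and $M_6=c^4$. The upper bound follows from Theorem \ref{thm:sums} with $p=6$, whose last term is $O((c^2\sqrt d/n)^2)$. The lower bound follows from Theorem \ref{thm:sep} and Lemma \ref{lem:lattice} with $h=c/\sqrt n$.\hfill$\square$

\medskip

Choudhury and Das take $c\asymp d^{3/2}$ and conclude that $d=o(n^{2/5})$ is necessary for the CLT. By Proposition \ref{prop:CD}, the exact condition for their example is $d=o(n^{2/7})$. More generally, \eqref{eq:main} shows that when a product law is compared with $N(0,I_d)$, polyhedra of large Gaussian surface area never improve on separable sets by more than a constant factor.

Theorem \ref{thm:sep} holds for any two product measures, whereas our proof of Theorem \ref{thm:con} uses the log-concavity of one of them throughout. We do not know whether this assumption is needed, and we end with the following question.
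\begin{quote}
``Is there an absolute constant $C$ such that $\rho_{\con}(\mu,\nu)\le C\rho_{\sep}(\mu,\nu)$ for every $d$ and every pair of product probability measures on $\R^d$?''
\end{quote}

\end{document}
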